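# Dense unit-capacity multiflows have asymptotic integrality gap 6/5

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine the cost of integrality for multicommodity flows on dense instances: simple undirected unit-capacity graphs on $n$ vertices whose maximum fractional flow is $\Omega(n^2)$. As $n\to\infty$, the worst-case ratio of the maximum fractional flow to the maximum integral flow is exactly $6/5$. It is exactly $2g/(2g-1)$ for demand graphs of odd girth $g$, and $1$ for bipartite demand graphs.

The only obstruction is parity among paths of length two. Once Edmonds' blossom inequalities are imposed on these paths, the flow linear program gives the integral optimum up to $o(n^2)$. This yields a randomized polynomial-time approximation scheme for integral flow and edge-disjoint paths on dense instances. It also improves Obata's $O(1/\sqrt{\epsilon\delta})$ max-integral-flow/min-multicut ratio for dense graphs to the optimal $O(\log(1/\epsilon\delta))$, provided $n$ is large in terms of $\epsilon\delta$.

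**Categories and Subject Descriptors:** G.2.2 [Discrete Mathematics]: Graph Theory; F.2.2 [Analysis of Algorithms and Problem Complexity]

**General Terms:** Algorithms, Theory

## 1. INTRODUCTION

With one commodity and integer capacities, requiring a flow to be integral costs nothing. With many commodities it can cost a factor $\Omega(\sqrt n)$, as the grid example of Garg, Vazirani, and Yannakakis shows [10].

Obata [16] showed that density excludes such examples. Suppose a unit-capacity graph has at least $\delta n^2$ edges and every multicut contains at least an $\epsilon$ fraction of them. Then some integral flow is within a factor $O(1/\sqrt{\epsilon\delta})$ of the minimum multicut. This factor combines two losses, one from multicuts to fractional flows and one from fractional to integral flows. In the blown-up path that Obata discusses in his closing comments, there is no loss of the second kind. We ask how large that loss can be on a dense instance.

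The answer is an absolute constant greater than 1. Write $\nu$ and $\nu^*$ for the maximum integral and fractional flow. An odd set $S$ of edges contains at most $(|S|-1)/2$ edge-disjoint paths of length two. Write $\nu^\#$ for the maximum fractional flow subject to all of these *blossom inequalities*. We allow each terminal pair a finite or infinite demand, so edge-disjoint paths are included.

**THEOREM 1.** *Consider simple undirected $n$-vertex graphs with unit capacities, and arbitrary demand graphs $K$ and demands. The terms $o(n^2)$ below are uniform over all such instances.*

*(i) $\nu^\#-o(n^2)\le\nu\le\nu^\#$.*

*(ii) $\nu\ge\frac56\nu^*-o(n^2)$. If $K$ has odd girth $g$, then $\frac56$ can be replaced by $1-\frac1{2g}$. If $K$ is bipartite, or all demands are 1, it can be replaced by 1.*

*(iii) For every odd $g\ge3$ and every $n$ divisible by $2g$, there is an instance with infinite demands and $K$ of odd girth $g$ in which $\nu^*=n^2/8$ and $\nu\le(1-\frac1{2g})\nu^*$.*

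*(iv) For every $c>0$ there are arbitrarily large instances, with unit demands and $K$ bipartite, in which $\nu^\#=\nu^*\ge n^{2-c}$ and $\nu\le\frac34\nu^*$.*

Thus the constants in (ii) are best possible, and the error term in (i) and (ii) cannot in general be lowered to $O(n^{2-c})$.

The main tool is a rerouting lemma, proved in Section 2. Take any family of walks of bounded length, each with at least three edges. The walks may overlap heavily and may use non-edges. If their total load between any two vertex sets does not much exceed the number of edges there, then all but $o(n^2)$ of them can be replaced by edge-disjoint paths with the same ends.

The algorithm of Section 3 first rounds the paths of length two as a matching problem. It then reroutes the other paths through the remaining edges. The constant $5/6$ arises as follows. Two thirds of any fractional matching satisfies the blossom inequalities. The remaining third can be sent at half rate along walks of length four.

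The closest earlier result is the theorem of Haxell and Rödl [12] that integral and fractional packings of a fixed graph differ by $o(n^2)$. Yuster [21] simplified the proof and extended it to families of graphs. The unit-demand case of (ii) is in the same spirit. In general, however, a terminal pair may be used $\Theta(n)$ times. The demand graph may then have only $O(n)$ edges and be invisible to a regular partition, and (iii) shows that the Haxell–Rödl conclusion fails. The idea that the matching polytope accounts for large codegrees in hypergraph rounding goes back to Kahn and Kayll [14].

For edge-disjoint paths in general graphs, the integrality gap is $\Theta(\sqrt n)$ [5, 10], and constant-factor approximation is impossible under standard complexity assumptions [1]. The gap is polylogarithmic when the minimum cut is $\Omega(\log^5 n)$ [18]. It is constant for trees [10] and for fully planar instances [13]. For $\nu^*\ge\gamma n^2$ and infinite demands, the best earlier bound independent of $n$ that we know of is the $O(1/\sqrt\gamma)$ implied by [16]. Section 4 gives applications, and Section 5 gives the examples for (iii) and (iv).

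### 1.1 Definitions and notation

An instance consists of simple graphs $G=(V,E)$ and $K$ on the same $n$ vertices, and demands $d:E(K)\to\mathbf Z^+\cup\{\infty\}$. A *$K$-walk* is a walk in $G$ whose ends are adjacent in $K$. A *$K$-path* is a $K$-walk without repeated vertices. The *odd girth* of $K$ is the length of its shortest odd cycle.

The *load* that a weighted family of walks puts on a vertex pair $e$ is the total weight of the traversals of $e$, counted with multiplicity. In an unweighted family, every member has weight 1.

A *flow* $x$ is a non-negative weighting of finitely many $K$-walks, with load at most 1 on each edge and total weight at most $d(st)$ between each pair $st\in E(K)$. Its value $|x|$ is its total weight, so $|x|\le|E|\le n^2/2$. The maximum value is $\nu^*$, and the maximum with integer weights is $\nu$. Both are attained on paths.

Let $\Gamma$ be the graph with vertex set $E$ in which two edges are adjacent when they form a $K$-path. The weights that a flow gives to paths of length two form a fractional matching of $\Gamma$. The *blossom inequalities* are
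$$\sum_{P\subseteq S,\ |P|=2}x_P\le\frac{|S|-1}{2}\qquad\text{for all }S\subseteq E\text{ of odd size}.$$
By Edmonds' theorem [7], they hold exactly when this fractional matching lies in the *matching polytope*, the convex hull of the matchings of $\Gamma$. We define $\nu^\#$ as the maximum value of a flow on paths that satisfies them. Clearly $\nu\le\nu^\#\le\nu^*$.

For a function $c$ on vertex pairs and for sets $A,B$, possibly overlapping, put
$$c(A,B)=\sum_{a\in A,\ b\in B,\ a\ne b}c(ab).$$
We identify a graph with the indicator function of its edges. A family of walks with load $c$ *$\theta$-fits* an $n$-vertex graph $H$ if
$$c(A,B)\le H(A,B)+\theta n^2\qquad\text{for all }A,B.$$
This is a one-sided form of closeness in the cut norm [8]. For a length function $\ell$, the length $\ell(W)$ of a walk counts edges with multiplicity.

## 2. THREE ROUNDING TOOLS

In Sections 2.1 and 2.2, $H$ is a simple graph on a set $V$ of $n$ vertices, $U\subseteq V$, and $L\ge3$ is a constant.

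A walk in the *complete* graph on $V$ is *admissible* if it has between 3 and $L$ edges, its ends are distinct, and its interior vertices lie in $U$. A *substitute* for it is an admissible *path of $H$* with the same ends. Families of walks may contain repetitions.

### 2.1 Length functions

We use the multicolor form of Szemerédi's regularity lemma [15]. A pair $(A,B)$ of disjoint sets is *$\zeta$-regular* if its edge density changes by at most $\zeta$ on passing to subsets of sizes at least $\zeta|A|$ and $\zeta|B|$.

The lemma states that for every $\zeta>0$ and every number of colors there is $k_0$ with the following property. Every edge-colored graph on a set $U$ of at least $k_0$ vertices has a partition $U_0,U_1,\dots,U_k$ such that:

- $1/\zeta\le k\le k_0$ and $|U_0|\le\zeta|U|$;
- the *clusters* $U_1,\dots,U_k$ have a common size $b$;
- all but at most $\zeta k^2$ pairs of clusters are $\zeta$-regular in every color.

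The next lemma applies the cleaning step from the usual proof of the removal lemma to a dual solution.

**LEMMA 2.** *For all $L$ and $0<\eta\le1$ there is $T$ such that the following holds for large $n$. For every $\ell:E(H)\to[0,1]$, there are a partition of $V$ into at most $T$ classes and a function $\ell':\binom V2\to[0,1]$ such that*

*(a) $\ell'(uv)$ depends only on the classes of $u$ and $v$;*

*(b) $\sum_{e\in E(H)}\ell'(e)\le\sum_{e\in E(H)}\ell(e)+\eta n^2$;*

*(c) every admissible walk $W$ with $\ell'(W)<1$ has a substitute $P$ with $\ell(P)\le\ell'(W)$.*

PROOF. If $|U|\le\eta n$, let $\ell'$ be 1 on pairs meeting $U$ and 0 elsewhere. Assume now that $|U|>\eta n$.

Put $q=\lceil1/\eta\rceil$ and round $\ell$ up to multiples of $1/q$. This adds at most $\eta n^2/2$ to its sum. Regard the $q+1$ possible values as colors, and apply the regularity lemma to $H[U]$ with $\zeta=\eta/(16(q+1))$.

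For a vertex $v\in V$ and a cluster $C$, let $\alpha(v,C)$ be the least color in which $v$ has at least $2\zeta b$ neighbors in $C$. For distinct clusters $C,C'$, let $\alpha(C,C')$ be the least color in which $(C,C')$ is $\zeta$-regular with density at least $2\zeta$. In both cases the value is 1 if no such color exists. Put $\alpha(C,C)=1$.

Set $\ell'(uv)=1$ if $u$ or $v$ lies in $U_0$. Otherwise, writing $C(v)$ for the cluster containing $v$, set
$$\ell'(uv)=\max\{0,\ \alpha(u,C(v)),\ \alpha(v,C(u)),\ \alpha(C(u),C(v))\},$$
where undefined terms are omitted.

The class of $v$ records which of $V\setminus U,U_0,\dots,U_k$ contains it, together with all the values $\alpha(v,C)$. This gives (a) with $T=(k_0+2)(q+1)^{k_0}$.

An edge of $H$ on which $\ell'$ exceeds the rounded value of $\ell$ is of one of three kinds.

- It meets $U_0$, lies inside a cluster, or lies in an irregular pair. There are at most $3\zeta n^2$ such edges.
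- Its color has density below $2\zeta$ in its pair of clusters. There are at most $(q+1)\zeta n^2$ such edges.
- One of its ends has fewer than $2\zeta b$ neighbors of that color in the cluster of the other end. There are at most $2(q+1)\zeta n^2$ such edges.

The total is at most $\eta n^2/2$, which proves (b).

For (c), let $W=(v_0,\dots,v_j)$ have ends $s=v_0$ and $t=v_j$, and suppose $\ell'(W)<1$. Then each interior vertex $v_i$ lies in a cluster $C_i$. Assign to the successive steps of $W$ the colors
$$\alpha(s,C_1),\ \alpha(C_1,C_2),\ \dots,\ \alpha(C_{j-2},C_{j-1}),\ \alpha(t,C_{j-1}).$$
Their sum is at most $\ell'(W)$, so none of them is the default value 1. It suffices to find an $s$–$t$ path through $C_1,\dots,C_{j-1}$ with these colors. Below, neighbors are always taken in the color of the relevant step.

Let $Y_{j-1}$ be the set of neighbors of $t$ in $C_{j-1}$, so $|Y_{j-1}|\ge2\zeta b$. For $i=j-2,\dots,1$, let $Y_i$ be the set of vertices of $C_i$ with at least $\zeta|Y_{i+1}|$ neighbors in $Y_{i+1}$. By regularity, $|Y_i|>(1-\zeta)b\ge2\zeta b$.

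Because $j\ge3$, this last estimate applies to $Y_1$. Hence $s$ has at least $\zeta b$ neighbors in $Y_1$. Now walk from $s$ through $Y_1,\dots,Y_{j-1}$ to $t$. There are at least $2\zeta^2b$ choices for each interior vertex. For large $n$ we can therefore avoid $s$, $t$, and all earlier vertices. □

### 2.2 Walks of length at least three

A *fractional rerouting* of a family $\mathcal W$ assigns a weight $p_{W,P}\ge0$ to each $W\in\mathcal W$ and each substitute $P$ of $W$. We require $\sum_Pp_{W,P}\le1$ for every $W$, and total load at most 1 on every edge of $H$.

**LEMMA 3.** *For all $L$ and $0<\eta\le1$ there is $0<\theta\le1$ such that, for large $n$, every family $\mathcal W$ of admissible walks that $\theta$-fits $H$ has a fractional rerouting of total weight at least $|\mathcal W|-\eta n^2$.*

PROOF. By linear programming duality, the maximum weight is the minimum of $\sum_e\ell(e)+\sum_Wu_W$ over $\ell,u\ge0$ such that $u_W+\ell(P)\ge1$ whenever $P$ is a substitute for $W$. Take an optimal solution. We may assume $\ell\le1$.

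Apply Lemma 2 with $\eta/2$, and put $\theta=\eta/T^2$. By (c), $u_W\ge1-\ell'(W)$ for every $W$. Let $c$ be the load of $\mathcal W$, and let $\ell'_{AB}$ be the value of $\ell'$ between classes $A$ and $B$. Summing over ordered pairs of classes and using (b),
$$\sum_W\ell'(W)=\frac12\sum_{A,B}\ell'_{AB}\,c(A,B)\le\sum_{e\in E(H)}\ell'(e)+\frac{T^2\theta n^2}2\le\sum_e\ell(e)+\eta n^2 .$$
Hence $\sum_e\ell(e)+\sum_Wu_W\ge|\mathcal W|-\eta n^2$. □

We now round in small batches, as in Rödl's nibble [19]. No codegree estimates are needed, because Lemma 3 restores a feasible fractional solution before every batch.

**LEMMA 4 (Rerouting).** *For all $L$ and $\eta>0$ there are $\theta>0$ and a randomized polynomial-time algorithm with the following property. Given $H$, $U$, and a family $\mathcal W$ of admissible walks, it outputs edge-disjoint substitutes for some members of $\mathcal W$. If $n$ is large and $\mathcal W$ $\theta$-fits $H$, then the expected number of members left without a substitute is at most $\eta n^2$.*

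PROOF. Let $\xi>0$ be small and put $R=\lceil\xi^{-1}\ln(1/\xi)\rceil$. Take $\theta$ from Lemma 3 with error parameter $\xi^2$. Perform $R$ rounds of the following steps.

1. Compute a maximum fractional rerouting $p$ of the current family in the current graph.
2. Independently replace each $W$ by $P$ with probability $p_{W,P}$. Drop $W$ with the remaining probability.
3. Independently make each resulting path *active* with probability $\xi$.
4. Output each active path that shares no edge with another active path, and delete its edges from the graph. Drop the other active paths. The inactive paths form the next family.

The linear program in step 1 has polynomial size for fixed $L$. Ends and admissibility are preserved throughout, so the output consists of edge-disjoint substitutes for distinct members of the original family.

Suppose the family $\theta$-fits the graph at the start of a round. Taking $A=B=V$ shows that it has at most $n^2$ members. Let $c$ be the load after step 2. For fixed $A,B$, the quantity $c(A,B)$ is a sum of at most $n^2$ independent variables in $[0,2L]$, and its mean is at most $H(A,B)$. By Hoeffding's inequality, the paths after step 2 $\theta$-fit $H$ except with probability
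$$4^n\exp\left(-\theta^2n^2/(2L^2)\right)=o(1).$$

Step 4 removes at least as much from the load as from the graph. So the next family $\theta$-fits the next graph, with the same $\theta$.

In a round that starts with a fitting family, step 2 drops at most $\xi^2n^2$ walks in expectation. The number $X_e$ of active paths through an edge $e$ is a sum of independent indicators with total mean at most $\xi$. So the expected number dropped in step 4 is at most
$$\sum_e\mathbf E[X_e(X_e-1)]\le\xi^2n^2.$$

Finally, a walk remains after all $R$ rounds with probability at most $(1-\xi)^R\le\xi$. The expected total loss is at most $(2R\xi^2+\xi+o(1))n^2$. This is below $\eta n^2$ when $\xi$ is small and $n$ is large. □

### 2.3 Paths of length two

For matchings we use the merging method of Arora, Frieze, and Kaplan [2]. Chekuri, Vondrák, and Zenklusen [6] proved dimension-free concentration bounds of the kind below. We include a short proof of the form we need.

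For $a:E(F)\to[0,1]$, write $a(y)=\sum_ea(e)y_e$. We identify a matching with its indicator vector.

**LEMMA 5.** *Let $y$ lie in the matching polytope of a graph $F$ with at most $m$ vertices, and let $r\ge1$ be an integer. One can sample in polynomial time a matching $M$ with $\mathbf E|M|\ge|y|-1-2m/r$ such that, for all $a:E(F)\to[0,1]$ and $t>0$,*
$$\mathbf E\,\big(a(M)-a(y)\big)_+\le\sqrt{6r\,a(y)},\qquad \Pr[a(M)>a(y)+t]\le e^{-t^2/(6rm)}.$$

PROOF. Write $y$ as a convex combination of at most $|E(F)|+1$ matchings, which can be done in polynomial time [11]. Let $J$ be least with $2^J\ge m(|E(F)|+1)$. Round the coefficients down to multiples of $2^{-J}$ and pad with empty matchings. This gives a list of $2^J$ matchings whose average $\bar y$ satisfies $\bar y\le y$ and $|\bar y|\ge|y|-1$.

For $j=J,\dots,1$, pair up the $2^j$ current matchings and merge each pair $M',M''$ as follows. Their symmetric difference consists of paths and cycles with at most $m$ edges in all. Delete at most $2m/(rj^2)$ of these edges so that every remaining component $Q$ has at most $rj^2$ edges. Keep $M'\cap M''$. In each $Q$, keep either the edges of $M'$ or those of $M''$, according to an independent fair coin. Let $M$ be the single matching left at the end.

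We follow the average $\bar y$ of the current list. The deletions at stage $j$ only decrease $\bar y$, and they reduce $|\bar y|$ by at most $m/(rj^2)$. The coins preserve $\bar y$ in expectation. This proves the bound on $\mathbf E|M|$, and it shows that $\mathbf E\,a(\bar y)\le a(y)$ at all times.

The coin of $Q$ changes $a(\bar y)$ by $\pm\Delta_Q$, where $|\Delta_Q|\le2^{-j}a(Q)$. Hence at stage $j$,
$$\sum_Q\Delta_Q^2\le4^{-j}rj^2\sum_Qa(Q)\le rj^22^{-j}a(\bar y).$$

Let $Z$ be the sum of all the changes caused by coins. It is the final value of a martingale, and $a(M)\le a(y)+Z$. Since $\sum_{j\ge1}j^22^{-j}=6$, we have $\mathbf EZ^2\le6r\,a(y)$, which gives the first inequality.

Since $a(\bar y)\le m/2$ always, conditioning stage by stage gives $\mathbf Ee^{\lambda Z}\le e^{3rm\lambda^2/2}$ for all $\lambda$. The second inequality follows. □

## 3. INTEGRAL / FRACTIONAL FLOW RATIOS

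### 3.1 The rounding algorithm

It is important that the next statement allows walks that repeat edges.

**PROPOSITION 6.** *Fix $0<\eta\le1$ and let $n$ be large. Let $x$ be a flow on $K$-walks. Assume that $x$ satisfies the blossom inequalities or that $d\equiv1$. Then there is an integral flow of value at least $|x|-\eta n^2$, and it can be found from $x$ in randomized polynomial time.*

PROOF. Put $L=\lceil20/\eta\rceil$ and $D=L^3$.

*Step 1: Trim the flow.* Discard all walks with at least $L$ edges. Their weight is at most $n^2/(2L)$. Let $\phi(st)$ be the remaining weight between $s$ and $t$. Call a pair $st\in E(K)$ *heavy* if $\phi(st)>D$, and *light* otherwise.

There are at most $n^2/(2D)$ heavy pairs. Discard their walks of length one. The total loss so far is at most $n^2/L$.

*Step 2: Turn light demands into edges.* A demand bound can be enforced by an extra supply edge (see, e.g., [13]). We share the extra vertices among pairs so that there are only $O(n)$ of them.

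Order $V$, and add new vertices $s^1,\dots,s^D$ for every $s\in V$. For each light pair $s<t$, add the edges $ts^i$ for $1\le i\le\lceil\phi(st)\rceil$. Extend each $s$–$t$ walk by one of these edges, dividing its weight equally among the choices.

The resulting simple graph $G^+$ has $N=(D+1)n$ vertices and at most $2n^2$ edges. The weighted walks put load at most 1 on each edge of $G^+$. Each of them has between 2 and $L$ edges, distinct ends, and all interior vertices in $V$. Those with at least three edges are therefore admissible for $U=V$.

*Step 3: Sample.* Let $F$ be the graph on the vertex set $E(G^+)$ whose edges are the weighted walks of length two. Let $y$ be their weight vector. These walks are the length-two paths of heavy pairs and the walks $(s,t,s^i)$ of light pairs.

We claim that $y$ lies in the matching polytope of $F$. By Edmonds' theorem, the heavy part of $y$ is the vector of marginals of a random matching. (If $d\equiv1$, there are no heavy pairs.) Whenever this matching leaves an edge $st$ of $G$ uncovered, add at most one walk $(s,t,s^i)$, choosing $i$ with probability
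$$\frac{y_{(s,t,s^i)}}{\Pr[st\text{ is uncovered}]}.$$
These probabilities sum to at most 1 because the load on $st$ is at most 1. No conflict arises, since $ts^i$ lies in no other weighted walk of length two. This proves the claim.

Apply Lemma 5 with $r=L$ and $m=2n^2$ to obtain a set $M$ of edge-disjoint paths of length two. Form a family $\mathcal W$ by including each longer walk independently, with probability equal to its weight. Then
$$\mathbf E\big(|M|+|\mathcal W|\big)\ge|x|-5n^2/L-1 .$$

*Step 4: Reroute.* Let $H$ be $G^+$ with the edges used by $M$ removed. Take $\theta$ from Lemma 4 with error parameter $1/(L(D+1)^2)$.

Let $c_M$ and $c_{\mathcal W}$ be the loads of $M$ and $\mathcal W$. Fix $A,B\subseteq V(G^+)$. The fractional counterparts of $c_M(A,B)$ and $c_{\mathcal W}(A,B)$ sum to at most $G^+(A,B)$. Each of the two exceeds its counterpart by more than $\theta N^2/2$ with probability $e^{-\Omega(n^2)}$:

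- For $M$, use the tail bound of Lemma 5, with $a$ equal to one quarter of each path's contribution.
- For $\mathcal W$, use Bernstein's inequality for independent variables in $[0,2L]$ whose total mean is at most $N^2$.

There are only $4^N=e^{O(n)}$ choices of $A,B$. So, except with probability $e^{-\Omega(n^2)}$,
$$c_{\mathcal W}(A,B)\le G^+(A,B)-c_M(A,B)+\theta N^2=H(A,B)+\theta N^2$$
for all $A,B$. That is, $\mathcal W$ $\theta$-fits $H$. The exceptional event changes our expectations by $o(1)$, since there are only polynomially many walks of length at most $L$.

Apply Lemma 4 to $H$ and $\mathcal W$ with $U=V$. The expected loss is at most $n^2/L+o(1)$. Together with $M$, we obtain edge-disjoint paths in $G^+$ whose interior vertices lie in $V$.

*Step 5: Enforce the demands.* A path from $s$ to $s^i$ ends in an edge $ts^i$. Deleting this edge leaves a path of $G$ joining the light pair $st$. This pair receives at most $\lceil\phi(st)\rceil\le d(st)$ paths.

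For a heavy pair, let $X_{st}$ be the number of its walks in $M$ and $\mathcal W$. At most $(X_{st}-\phi(st))_+$ of its paths must be discarded to respect $d(st)$. By Lemma 5 and the variance bound for independent sampling,
$$\mathbf E\,(X_{st}-\phi(st))_+\le\big(\sqrt{6L}+1\big)\sqrt{\phi(st)}\le4\sqrt{L/D}\;\phi(st)=\frac{4\phi(st)}L .$$
The sum over all heavy pairs is at most $2n^2/L$.

The result is always a feasible integral flow. Its expected value is at least
$$|x|-8n^2/L-O(1)\ge|x|-\eta n^2/2.$$
Both its value and $|x|$ lie in $[0,n^2/2]$, so it reaches $|x|-\eta n^2$ with probability $\Omega(\eta)$. Repeating the procedure and keeping the best outcome makes the failure probability as small as desired. □

### 3.2 Proof of Theorem 1(i) and (ii)

Part (i) and the unit-demand case of (ii) follow by applying Proposition 6 to an optimal solution. For the rest of (ii), we relate the odd cycles of $\Gamma$ to those of $K$.

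**LEMMA 7.** *If $\Gamma$ has an odd cycle of length $j$, then $K$ has an odd cycle of length at most $j$.*

PROOF. Let $e_0,e_1,\dots,e_j=e_0$ be the cycle, and put a token on each end of $e_0$. Passing from $e_i$ to $e_{i+1}$ leaves one token in place and moves the other along an edge of $K$. At the end, the tokens have either returned or exchanged places. Their trajectories thus form one or two closed walks in $K$ of total length $j$. One of these walks is odd, and it contains an odd cycle. □

Let $x$ be a maximum flow on paths. If $S\subseteq E$ is odd and $\Gamma[S]$ is bipartite, then the smaller side has at most $(|S|-1)/2$ vertices and covers all edges of $\Gamma[S]$. So $x$ satisfies the blossom inequality for $S$. If $K$ is bipartite, then so is $\Gamma$. In that case $\nu^\#=\nu^*$, and (i) finishes the proof.

Now let $K$ have odd girth $g$. Form $x'$ from $x$ by replacing each path $P=(s,a,t)$ of length two with three weighted walks:

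| walk | weight |
|---|---|
| $(s,a,t)$ | $(1-1/g)\,x_P$ |
| $(s,a,s,a,t)$ | $x_P/(4g)$ |
| $(s,a,t,a,t)$ | $x_P/(4g)$ |

On each of $sa$ and $at$, these walks put load
$$\left(1-\frac1g\right)x_P+\frac{3+1}{4g}\,x_P=x_P.$$
Their total weight is $(1-\frac1{2g})x_P$. Hence $x'$ is a flow, and $|x'|\ge(1-\frac1{2g})\nu^*$.

We check the blossom inequality for $x'$ and an odd set $S$. If $|S|<g$, then $\Gamma[S]$ is bipartite by Lemma 7, so the inequality already holds for $x$. If $|S|\ge g$, its left side is at most
$$\left(1-\frac1g\right)\frac{|S|}2\le\frac{|S|-1}2.$$

Proposition 6 now gives $\nu\ge(1-\frac1{2g})\nu^*-o(n^2)$. Since $g\ge3$, the factor is at least $5/6$. □

## 4. SOME APPLICATIONS

### 4.1 An approximation scheme

**COROLLARY 8.** *For every fixed $\eta>0$, a randomized polynomial-time algorithm finds an integral flow of value at least $\nu-\eta n^2$ in any simple unit-capacity graph with arbitrary demands. Consequently, for every fixed $\gamma>0$, maximum integral flow and maximum edge-disjoint paths have a randomized polynomial-time approximation scheme on such instances with $\nu^*\ge\gamma n^2$.*

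PROOF. Restrict the program defining $\nu^\#$ to paths with at most $1/\eta$ edges. This loses at most $\eta n^2/2$ and leaves polynomially many variables. Blossom inequalities can be separated in polynomial time [17], so the ellipsoid method solves the program [11]. Round its solution by Proposition 6 with $\eta/2$. Instances of bounded size are solved exhaustively.

For the second statement, Theorem 1(ii) gives $\nu\ge\gamma n^2/2$ for large $n$. The additive guarantee is therefore a multiplicative one. □

Exact optimization remains NP-hard on dense instances. Any instance can be padded with a disjoint clique of the same order, all of whose pairs are terminal pairs.

### 4.2 Multicuts in dense graphs

Let $d\equiv\infty$, as in [16]. Let $\tau$ be the minimum number of edges whose removal separates all terminal pairs.

**COROLLARY 9.** *Suppose $|E|\ge\delta n^2$ and $\tau\ge\epsilon|E|$. If $n$ is sufficiently large in terms of $\epsilon\delta$, then $\tau/\nu=O(\log(1/\epsilon\delta))$. This dependence on $\epsilon\delta$ is optimal.*

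PROOF. Take an optimal dual solution $\ell$ of the flow program. Then $\sum_e\ell(e)=\nu^*$, and every terminal pair is at $\ell$-distance at least 1. Call a vertex *thin* if its ball of radius $1/7$ has at most $\nu^*/n$ vertices.

Delete all edges at thin vertices. Since $G$ is simple, at most $\nu^*$ of these have length at most $1/7$. At most $7\nu^*$ of them are longer. Distances below remain those of the original graph.

Choose a maximal set of non-thin *centers* whose balls of radius $1/7$ are disjoint. There are at most $n^2/\nu^*$ centers, and each non-thin vertex is within distance $2/7$ of one.

Now apply the partition of Călinescu, Karloff, and Rabani [4]. Choose $\rho$ uniformly in $[2/7,3/7]$ and order the centers at random. Assign each non-thin vertex to the first center within distance $\rho$. Each part has diameter at most $6/7$, so deleting the edges between parts completes a multicut.

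Fix an edge $uv$, and consider the $i$th closest center to $\{u,v\}$. It can be the first center to capture an end of $uv$ while missing the other end only if two independent events occur. The radius $\rho$ must lie between its distances to $u$ and $v$, and the center must precede the $i-1$ closer ones. This has probability at most $7\ell(uv)/i$. Summing over centers and edges,
$$\tau\le\nu^*\left(15+7\ln\frac{n^2}{\nu^*}\right).$$

Put $\kappa=\tau/\nu^*$. Since $\tau\ge\epsilon\delta n^2$, we have $\kappa\le15+7\ln(\kappa/\epsilon\delta)$, and hence $\kappa=O(\log(1/\epsilon\delta))$. In particular $\nu^*=\Omega(n^2)$ for fixed $\epsilon\delta$. Theorem 1(ii) then gives $\nu\ge\frac45\nu^*$ for large $n$.

For optimality, start from the bounded-degree expander instance of [9]. On $p$ vertices it has $\tau_0=\Omega(p)$ and $\nu_0^*=O(p/\log p)$. Replace each vertex by $b$ copies, and each edge and each terminal pair by a complete bipartite graph.

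Projecting flows gives $\nu^*\le b^2\nu_0^*$. Restricting a multicut to one random copy of each vertex gives $\tau\ge b^2\tau_0$. Thus $\epsilon\delta=\Theta(1/p)$ and $\tau/\nu=\Omega(\log p)$, for every $b$. □

## 5. OTHER COMMENTS

It remains to give the two families of examples.

*Proof of Theorem 1(iii).* Let $G$ be complete bipartite with sides $A$ and $B$ of size $n/2$. Let $K$ consist of disjoint $g$-cycles covering $A$, with infinite demands. Every $K$-path has even length. Giving weight $1/2$ to every $K$-path of length two saturates all edges, so $\nu^*=|E|/2=n^2/8$.

In an integral flow, the length-two paths through a fixed vertex of $B$ correspond to a matching of $K$. So their total number $\nu_2$ is at most $\frac{g-1}{2g}|E|$. All other paths have at least four edges. Therefore
$$\nu\le\nu_2+\frac{|E|-2\nu_2}4\le\left(1-\frac1{2g}\right)\frac{|E|}2.\qquad\square$$

*Proof of Theorem 1(iv).* We pack copies of the four-cycle with its two diagonals as demands, using the construction of Behrend [3] and Ruzsa–Szemerédi [20].

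Fix an integer $h>2/c$ and let $r$ be large. Some sphere about the origin contains a set $Z$ of at least $r^{h-2}/h$ points of $\{1,\dots,r\}^h$. Let $X_0,\dots,X_3$ be disjoint copies of $\{1,\dots,4r\}^h$.

For each $w\in\{1,\dots,r\}^h$ and $z\in Z$, take the vertices $v_i=w+iz\in X_i$. Put the cycle $v_0v_1v_2v_3$ in $G$, and put $v_0v_2$ and $v_1v_3$ in $K$ with demand 1. Both $G$ and $K$ are bipartite, and all $K$-paths have even length.

Any two vertices of a copy determine $(w,z)$, so different copies share no edge or terminal pair. The number of copies is $q\ge r^{2h-2}/h$. For large $r$ this is at least $n^{2-c}$, where $n=4(4r)^h$.

Give weight $1/2$ to the four length-two paths in each copy. This flow saturates all $4q$ edges and is the average of two matchings of $\Gamma$. Hence $\nu^\#=\nu^*=2q$.

Consider any path of length two joining a terminal pair of the copy $(w,z)$. Its edges come from copies with parameters $z',z''$ that satisfy $z'+z''=2z$ or $3z'=2z+z''$. Strict convexity of the ball forces $z'=z''=z$, so the path lies within the copy $(w,z)$.

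A copy carries at most one such path. Two for the same pair would exceed its demand, and two for different pairs would share an edge. Thus $\nu_2\le q$, and
$$\nu\le\nu_2+\frac{4q-2\nu_2}4\le\frac{3q}2=\frac34\nu^*.\qquad\square$$

Our thresholds on $n$ come from the regularity lemma and are of tower type, whereas Obata's bound holds for every $n$. The example for (iv) uses finite demands, and we do not know whether the error term admits a power saving when all demands are infinite. We also do not know whether $\nu\ge\frac56\nu^*-o(n^2)$ holds for arbitrary integer capacities. There a sparse set of high-capacity edges can carry much of the flow, and Lemma 2 does not apply.
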